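# Asynchronous Switchback Designs for Experimentation Under Spatio-temporal Interference and Switching Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered switchback designs become precise by changing each individual's treatment many times. We ask how well the global average treatment effect can be estimated when nobody may be switched more than $s$ times. We use the model of Jia, Kallus and Yu, with $N$ individuals, interference neighborhoods of size at most $D\le\sqrt N$, and non-stationary, rapidly mixing Markovian dynamics. Over a long horizon, the minimax mean squared error (MSE) on the worst such graph is
$$\Theta\Big(\frac{D^{1+1/(s+1)}}{(s+1)N}\Big),$$
with constants independent of $s$, $D$ and $N$. A single switch thus improves the static rate $D^2/N$ to $D^{3/2}/N$, and only a $1/D$ fraction of the individuals need to use it. Clustered switchbacks require order $\sqrt D$ switches per individual for the same error, and irreversible rollouts cannot improve on the static rate on any graph. We also determine the dependence on an average switching budget and on neighborhood growth, and the dependence on the horizon up to a logarithm. The same exponents hold on random graphs. Our design rests on a method for sampling an independent set of a hypergraph with small covariance.

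**Keywords:** Switchback Experiment, Network Interference, Switching Constraints, Minimax Risk, Horvitz-Thompson Estimator

**MSC:** 62K05, 62C20, 05C65

## 1 Introduction

On an online platform, an individual's outcome can depend on the treatments of its neighbors and on treatments given in the past. Jia, Kallus and Yu [12] model both effects and analyze *clustered switchback* designs, which draw a fresh arm for each spatial cluster in each time block. Their MSE bound is a spatial factor times $\tilde O(t_{\rm mix}/T)$, where $T$ is the horizon and $t_{\rm mix}$ is the mixing time. In effect, $K$ blocks divide the error by $K$.

They also switch the average individual $(K-1)/2$ times. A hotel whose listing keeps changing, or a driver whose pay rule does, may not tolerate this. For a single unit under arbitrary non-stationarity the cost is unavoidable, since $s$ switches give at most $s+1$ stretches to compare. One might expect the same on a network, so that $s$ switches reduce the static error by a factor of order $s+1$ at best.

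We show that **switches are polynomially more valuable on a network**. To measure an individual under global treatment or control, we must hold its whole neighborhood at that arm for a while. Call this a *request*. Without switching, two requests for opposite arms are incompatible as soon as they share a neighbor. If that neighbor may switch once, it can serve one request and later the other. Trouble then requires three requests to meet at the same individual, which is much rarer.

In general, suppose each individual is involved in $\alpha$ requests on average. A request is then obstructed with probability at most about $D\alpha^{s+1}/(s+1)!$. This suggests that we can afford $\alpha\approx(s+1)D^{-1/(s+1)}$, and so collect about $\alpha N/D$ measurements. We prove that this count is the correct effective sample size.

### 1.1 Our Contributions

Theorem 1 gives the minimax MSE under a hard cap and an average budget on switches. Table 1 lists special cases.

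1. **An optimal design.** The asynchronous switchback design lets individuals switch at their own times. Its guarantee holds on every graph and for every horizon (Proposition 1). The main difficulty is that rejections of requests are correlated. We control this with a covariance bound that needs no assumption on how neighborhoods overlap (Lemma 4).
2. **Matching lower bounds.** These apply to all designs and estimators. They are attained on graphs from projective geometry and, up to a logarithm of the degree, on Erdős–Rényi graphs (Theorem 2).
3. **Separation from standard designs.** Under a cap of $s$ switches, clustered switchbacks lose a factor $D^{s/(s+1)}$ in the worst case (Corollary 2). Irreversible rollouts gain at most a constant over static experiments on every graph (Proposition 3).

| Allowed designs | Minimax MSE |
|---|---|
| No switches, or irreversible rollout | $\Theta(D^2/N)$ |
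| Clustered switchback, at most $s$ switches each | $\Omega\big(D^2/((s+1)N)\big)$ |
| Any design, at most one switch each | $\Theta(D^{3/2}/N)$ |
| Any design, at most $s$ switches each | $\Theta\big(D^{1+1/(s+1)}/((s+1)N)\big)$ |
| Any design, $\beta\in[D^{-2},1]$ switches on average | $\Theta\big(D/(\sqrt\beta N)\big)$ |
| Any design, $\beta\ge1$ switches on average | $\Theta\big(D/(\beta N)\big)$ |

**Table 1: Implications of our results.** Rates are for the worst graph with neighborhoods of size at most $D\le\sqrt N$, bounded noise variance, and a sufficiently long horizon.

### 1.2 Related Work

**Network Interference.** Improving on randomized graph clustering [17], the conflict graph design of Kandiros, Pipis, Daskalakis and Harshaw [15] attains static variance $O(\lambda(G^2)/N)=O(D^2/N)$. Here $\lambda(G^2)$ is the top eigenvalue of the two-hop graph. We borrow their idea of sampling desired exposures, resolving conflicts, and weighting by acceptance probabilities. Kandiros, Harshaw and Sävje [14] show that the static minimax risk is a function of the pairwise conflicts, and bound it from both sides. A switching cap creates conflicts among $s+2$ exposures at a time, which these works do not cover. Running the design of [15] independently in $s+1$ blocks guarantees only $O(D^2/((s+1)N))$.

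**Temporal and Spatio-temporal Interference.** Single-unit switchbacks are analyzed in [4, 11]. Block designs for many units appear in [12, 13, 16], and our bias argument is the truncation argument of [11, 12]. Chen et al. [6] optimize the assignment covariance in a linear model and relate the switching rate to carryover bias. Designs with few switches have been studied without interference [3], and rollouts are useful under interference when outcomes are fixed low-degree polynomials [8]. We know of no earlier minimax rate under network interference and a limit on switches.

**Packing and Coloring.** The exponent $1+1/k$ is familiar from frugal coloring [10], limited packings [1, 9], and rounding with alterations [2]. Our extremal graphs adapt the projective examples from that literature, which go back to Alon (see [10]). Replacing many hyperedges by a common subset is a device from hypergraph coloring and containers [5, 7]. Those works find or count feasible sets. Estimation also requires that the inclusion indicators have small covariance in every direction.

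## 2 Model Setup and Experimental Design

There are $N$ individuals and $T$ rounds, and $W\in\{0,1\}^{N\times T}$ is the treatment assignment. A *design* generates $W$ from a random seed before the experiment. The seed affects the system only through $W$. An *estimator* is any function of the seed and the outcomes. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and logarithms are natural.

### 2.1 Spatial Interference and Markovian Dynamics

We use the model of [12]. The individuals form the vertex set $U$ of a known undirected graph $G$. The set $\mathcal N(i)$ consists of $i$ and its neighbors, and $D$ is an integer with $|\mathcal N(i)|\le D$ for all $i$. We call $i$ *$a$-exposed* in round $t$ if $W_{jt}=a$ for all $j\in\mathcal N(i)$. Each individual has an unobserved state $S_{it}$.

**Assumption 1 (Outcomes).** We observe $Y_{it}=\mu_{it}(S_{it},W_{\mathcal N(i),t})+\epsilon_{it}$, where $\mu_{it}$ takes values in $[0,1]$. Given all states and $W$, the $\epsilon_{it}$ are centered and uncorrelated, with variance at most $\sigma^2$.

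**Assumption 2 (Independent Transitions).** Given $W$, the sequences $(S_{it})_{t\in[T]}$ are independent Markov chains whose initial laws do not depend on $W$. The step from $S_{it}$ to $S_{i,t+1}$ uses a kernel $P^w_{it}$ with $w=W_{\mathcal N(i),t}$.

**Assumption 3 (Rapid Mixing).** Let $\rho=e^{-1/t_{\rm mix}}$. All kernels and all laws $f,f'$ satisfy $d_{\rm TV}(fP^w_{it},f'P^w_{it})\le\rho\, d_{\rm TV}(f,f')$.

An *instance* is any system satisfying these assumptions. We treat $t_{\rm mix}$ as known and write $\tau=\lceil t_{\rm mix}\rceil$.

### 2.2 GATE Estimand and Switching Limits

Let $y_{ita}=\mathbb E[Y_{it}\mid W\equiv a]$. The global average treatment effect (GATE) is
$$\Delta=\frac1{NT}\sum_{i,t}(y_{it1}-y_{it0}).$$

**Definition 1 (Switching Limits).** Let ${\rm sw}_j=|\{t<T:W_{jt}\ne W_{j,t+1}\}|$. For an integer $s\ge0$ and a real $\beta\ge0$, a design is *$(s,\beta)$-limited* if
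$$\max_j{\rm sw}_j\le s\ \text{ almost surely}\qquad\text{and}\qquad\frac1N\sum_j\mathbb E[{\rm sw}_j]\le\beta .$$
We write ${\rm MSE}^*_{s,\beta}(G)$ for the infimum, over such designs and all estimators, of the worst-case MSE over instances.

Taking $\beta=s$ leaves only the hard cap. Taking $s=T$ leaves only the average budget.

### 2.3 Asynchronous Switchback Design

Fix a cap $s$, a rate $q\in(0,1]$, and the radius $r=\lceil t_{\rm mix}\log(eNT)\rceil$. A *request* is an element $v=(i,t,a)$ of $V=U\times[T]\times\{0,1\}$. It *involves* the individuals in $\mathcal N(i)$, and asks that they receive arm $a$ throughout the *window* $[t-r,t]\cap[T]$.

**Definition 2 (Conflicts).** A *clash* is a pair of requests with opposite arms and intersecting windows that involve a common individual. An *overload* is a set of $s+2$ requests that all involve a common individual. Let $\mathcal H$ be the family of all clashes and overloads.

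For a family $\mathcal F$ of subsets of $V$, define the *load* of $A\subseteq V$ by
$$\lambda_{\mathcal F}(A)=\sum_{F\in\mathcal F:\,F\supseteq A}q^{|F\setminus A|}.$$

**Definition 3 (Asynchronous Switchback Design).**

1. *Reduce.* Start from $\mathcal F=\mathcal H$. While some $A$ with $|A|\ge2$ has $\lambda_{\mathcal F}(A)>1$, delete all members of $\mathcal F$ containing $A$ and insert $A$. Make these choices in a fixed order.
2. *Sample.* Put each request in a set $R$ independently with probability $p=q/4$.
3. *Accept.* Let $I=R\setminus\bigcup\{F\in\mathcal F:F\subseteq R\}$.
4. *Assign.* For each individual, order the accepted requests involving it by the start of their windows. The individual begins in the arm of the first request, or in arm $0$ if there is none. At the start of each later window, it takes the arm of that request.

Step 1 forbids small sets of requests whose joint presence would cause many other rejections. It is needed only for the variance bound.

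### 2.4 Horvitz-Thompson Estimator

Let $\pi_v=\mathbb P(v\in I)$ and $w_v=\mathbb 1(v\in I)/\pi_v$. Our estimator is
$$\widehat\Delta=\frac1{NT}\sum_{i,t}(w_{it1}-w_{it0})\,Y_{it}.$$

### 2.5 Overlap Numbers and Linked Sets

The upper and lower bounds both depend on how often several neighborhoods have a common point.

**Definition 4 (Overlap Numbers).** For $k\ge1$, let
$$h_k=\max_i\big|\{(i_1,\dots,i_k)\in U^k:\mathcal N(i)\cap\mathcal N(i_1)\cap\dots\cap\mathcal N(i_k)\ne\emptyset\}\big|^{1/k}.$$

Thus $h_1$ is the largest size of a two-hop ball. Each $i_l$ lies in the two-hop ball of $i$. Alternatively, we can choose the common point first and then the $i_l$. These two counts give
$$h_k\le\min\{h_1,\ D^{1+1/k}\}.\tag{1}$$

**Definition 5 (Linked Sets).** Let $k\ge2$ and $b\ge1$ be integers, and let $g>0$. A set $C\subseteq U$ is *$(k,b,g)$-linked* if the following holds. For any $A_1,\dots,A_k\subseteq C$ of size at least $b$, not necessarily disjoint, at least $g$ individuals $j\in C$ have $\mathcal N(j)\cap A_l\neq\emptyset$ for every $l$.

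## 3 Main Result

Let $B_n(i)$ be the ball of radius $n$ around $i$. As in [12, 17], a graph has *$\kappa$-restricted growth* if $|B_{n+1}(i)|\le\kappa|B_n(i)|$ for all $i$ and $n\ge1$. Let $\mathcal G(N,D,\kappa)$ be the class of such graphs with $N$ vertices and neighborhoods of size at most $D$. The choice $\kappa=D$ places no restriction on growth.

**Theorem 1 (Minimax MSE).** Suppose $1\le\kappa\le D$ and $\kappa D\le N$. Define
$$\Phi(\theta)=\frac DN\left[\frac{\min\{\kappa,\,D^{1/(s+1)}\}}{s+1}+\frac1{\kappa^{-1}+\sqrt\beta+\beta}+\kappa\min\Big\{1,\frac\theta T\Big\}\right].$$
For all $s$, $\beta$, $T$, $t_{\rm mix}$ and $\sigma$,
$$\Phi(\tau)\ \lesssim\ \max_{G\in\mathcal G(N,D,\kappa)}{\rm MSE}^*_{s,\beta}(G)\ \lesssim\ (1+\sigma^2)\,\Phi\big(\tau\log(eNT)\big).$$
The upper bound does not require $\kappa D\le N$.

The three terms are the costs of the hard cap, the average budget and the finite horizon. Only the last has a logarithmic gap. The theorem follows from the next three statements, which are proved in the appendices.

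**Proposition 1 (Upper Bound on Every Graph).** Suppose that
$$\frac1q\ \ge\ 2h_1\min\{T,2r+1\}+\frac{4eT\,h_{s+1}}{s+1},\tag{2}$$
and put $\alpha=DTq/2$. Under the asynchronous switchback design, every individual $j$ has ${\rm sw}_j\le s$ and $\mathbb E[{\rm sw}_j]\le\min\{\alpha,\alpha^2\}$. Moreover, on every instance,
$${\rm MSE}(\widehat\Delta)\le\frac{81(1+\sigma^2)}{NTq}.$$

Call a design a *$K$-block design* if there are always at most $K-1$ rounds at which anyone switches.

**Proposition 2 (Lower Bounds from Linked Sets).** Suppose at least half of $U$ is covered by disjoint $(k,b,g)$-linked sets of a common size $m\ge2(b-1)$. Put $\Lambda=m/(bN)$. For any design and estimator, even without noise, the worst-case MSE is

- (a) $\gtrsim\Lambda\min\{1,\tau/T\}$;
- (b) $\gtrsim\Lambda/(k-1)$, if nobody switches more than $k-2$ times;
- (c) $\gtrsim\Lambda/(1+\beta m/g)$, if $\sum_j\mathbb E[{\rm sw}_j]\le\beta N$;
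- (d) $\gtrsim\Lambda/K$, if the design is a $K$-block design.

**Lemma 1 (Extremal Graphs).** Let $N,D,\kappa$ be as in Theorem 1, let $k\ge2$, and let $1\le x\le\min\{\kappa,D^{1/(k-1)}\}$. Some $G\in\mathcal G(N,D,\kappa)$ satisfies the hypothesis of Proposition 2 with this $k$, with $b=1$, and with $m\ge xD/8$. If $k=2$, we can also ensure $m/g\le x^2$.

**Proof of Theorem 1.** *Upper bound.* We have $h_1\le\kappa D$, so (1) gives $h_{s+1}\le D\min\{\kappa,D^{1/(s+1)}\}$. Also $2r+1\le5\tau\log(eNT)$.

Suppose first that $\sqrt\beta+\beta\ge1/\kappa$. Let $1/q$ be the right side of (2) plus $DT/(\sqrt\beta+\beta)$. Then $\alpha\le\max\{\sqrt\beta,\beta\}$, so the design is $(s,\beta)$-limited, and Proposition 1 gives the claim.

Otherwise, run the design with cap $0$ and equality in (2). It never switches, and its MSE is $\lesssim(1+\sigma^2)\kappa D/N$. This suffices because the second term in the bracket is now at least $\kappa/2$.

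*Lower bound.* It is enough to obtain each term on some graph of the class. Lemma 1 gives $\Lambda\ge xD/(8N)$.

- For the first term, take $k=s+2$ and $x=\min\{\kappa,D^{1/(s+1)}\}$, and apply (b).
- For the second, take $k=2$ and apply (c). If $\beta\le1$, use $x=\min\{\kappa,\beta^{-1/2}\}$, so that $\beta m/g\le1$ and $x\ge1/(\kappa^{-1}+\sqrt\beta)$. If $\beta>1$, use $x=1$.
- For the third, take $k=2$ and $x=\kappa$, and apply (a). ∎

Setting $\kappa=D$ and comparing the three terms gives the rate in the abstract.

**Corollary 1 (Bounded-degree Graphs).** Let $D^2\le N$, $\sigma=O(1)$ and $T\ge(s+1)D^{s/(s+1)}\tau\log(eNT)$. Then
$$\max_{G\in\mathcal G(N,D,D)}{\rm MSE}^*_{s,s}(G)=\Theta\Big(\frac{D^{1+1/(s+1)}}{(s+1)N}\Big).$$
For $s=1$, the same rate $D^{3/2}/N$ holds under the additional budget $\beta=1/D$.

### 3.1 Comparison with Clustered Switchbacks and Rollouts

The gain requires both many distinct switching times and switches in both directions.

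**Corollary 2 (Block Designs).** Let $N,D,\kappa$ be as in Theorem 1. On some $G\in\mathcal G(N,D,\kappa)$, every $K$-block design has worst-case MSE $\gtrsim\kappa D/(KN)$, whatever the estimator. In particular, every Bernoulli clustered switchback with at most $s$ switches per individual, even on average, has worst-case MSE $\gtrsim\kappa D/((s+1)N)$ on $G$.

*Proof.* Apply Proposition 2(d) to the graph of Lemma 1 with $k=2$ and $x=\kappa$. A Bernoulli clustered switchback with $K$ blocks gives each individual independent fair arms across blocks, whether the clustering is fixed or resampled. Hence $(K-1)/2\le s$. ∎

For $\kappa=D$ this exceeds the rate of Corollary 1 by a factor $D^{s/(s+1)}$.

Next, call a design a *rollout* if each $W_{jt}$ is nondecreasing in $t$. Stepped-wedge designs are examples. Let ${\rm MSE}^*_{\rm static}(G)$ be the minimax MSE for a single round with deterministic outcomes $f_i(W_{\mathcal N(i)})\in[0,1]$.

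**Proposition 3 (Rollouts).** On every graph and for every $T\ge2$, any rollout with any estimator has worst-case MSE at least ${\rm MSE}^*_{\rm static}(G)/9$.

*Proof.* Let $t_0=\lfloor T/2\rfloor$. Given a static instance $(f_i)$, define a one-state dynamic instance as follows.

- For $t\le t_0$, set $Y_{it}=f_i(\mathbf 1)$ if $i$ is $1$-exposed in round $t$.
- For $t_0<t\le2t_0$, set $Y_{it}=f_i(\mathbf 0)$ if $i$ is $0$-exposed in round $t$.
- Set all other outcomes to zero.

Its GATE is $t_0/T$ times the static one. Under a rollout, anyone who is $1$-exposed by round $t_0$ is $1$-exposed in round $t_0$. Likewise, anyone who is $0$-exposed after round $t_0$ is $0$-exposed in round $t_0$. So the static experiment with assignment $W_{\cdot,t_0}$ lets us reconstruct all the dynamic data. Multiplying the dynamic estimate by $T/t_0\le3$ gives a static estimator with at most nine times the MSE. ∎

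### 3.2 Impact of the Interference Graph

The extremal graphs are algebraic, but the exponents are typical.

**Theorem 2 (Random Graphs).** Let $G$ be an Erdős–Rényi graph with edge probability $d/N$, where $\log N\le d\le\sqrt N$. Define
$$\Psi(x,\theta)=\frac dN\left[\frac{x^{1/(s+1)}}{s+1}+\frac1{x^{-1}+\sqrt\beta+\beta}+x\min\Big\{1,\frac\theta T\Big\}\right].$$
With probability tending to one as $N\to\infty$, simultaneously for all $s,\beta,T,t_{\rm mix},\sigma$,
$$\Psi\Big(\frac d{\log d},\,\tau\Big)\ \lesssim\ {\rm MSE}^*_{s,\beta}(G)\ \lesssim\ (1+\sigma^2)\,\Psi\big(d,\,\tau\log(eNT)\big).$$

The proof is in Appendix D. Under a hard cap and a long horizon, the two bounds differ by a factor $(\log d)^{1/(s+1)}$.

### 3.3 Discussion

For fixed $s$, the design can be sampled in time polynomial in $NT$. The probabilities $\pi_v$ depend only on the design and can be approximated by simulation. Our analysis uses their exact values.

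We do not close the $\log(eNT)$ gap in the horizon term or the $\log d$ gap on random graphs. We also do not claim optimality on each individual graph. The overlap numbers are maxima over individuals, so at $s=0$ the spectral bounds of [14, 15] can be smaller on irregular graphs.

## Appendix A: Feasibility and Bias Analysis

Throughout Appendices A and B, we assume (2).

**Lemma 2 (Reduction).** Step 1 terminates. In the resulting family $\mathcal F$, every member has size at least two, and $\lambda_{\mathcal F}(A)\le1$ for every nonempty $A$. Every member of $\mathcal H$ contains a member of $\mathcal F$.

*Proof.* We first bound the initial load of a single request $v$. It lies in at most $h_1\min\{T,2r+1\}$ clashes, which contribute at most $1/2$ by (2). It lies in at most $(2Th_{s+1})^{s+1}/(s+1)!$ overloads. Since $n!\ge(n/e)^n$, these contribute at most
$$\Big(\frac{2eTh_{s+1}\,q}{s+1}\Big)^{s+1}\le\frac12 .$$
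Hence $\lambda_{\mathcal H}(\{v\})\le1$.

Now consider one replacement, with set $A$. Each term of $\lambda_{\mathcal F}(A)$ is at most $1$, so at least two members are deleted. The family shrinks, and the process terminates.

If $v\in A$, the load of $\{v\}$ loses $q^{|A|-1}\lambda_{\mathcal F}(A)$ and gains only $q^{|A|-1}$. If $v\notin A$, it gains nothing. So singleton loads stay at most $1$, and the stopping rule bounds all other loads. Finally, every deleted member contains the inserted set, which gives the last claim. ∎

**Lemma 3 (Feasibility and Bias).** The switching bounds of Proposition 1 hold. For every accepted request $(i,t,a)$,
$$\big|\mathbb E[Y_{it}\mid W]-y_{ita}\big|\le\rho^r\le\frac1{eNT}.$$

*Proof.* The set $I$ contains no member of $\mathcal F$. By Lemma 2, it contains no clash and no overload.

Let $L_j$ be the number of accepted requests involving $j$. Then $L_j\le s+1$, and Step 4 gives ${\rm sw}_j\le(L_j-1)_+\le s$. The number $L_j'\ge L_j$ of sampled requests involving $j$ is binomial with mean at most $2TDp=\alpha$. Since $(L'_j-1)_+\le\min\{L'_j,\binom{L'_j}2\}$, we get $\mathbb E[{\rm sw}_j]\le\min\{\alpha,\alpha^2\}$.

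Let $(i,t,a)\in I$ and $j\in\mathcal N(i)$. Any accepted request that involves $j$ and whose window meets this one also has arm $a$, because $I$ has no clash. Thus $i$ is $a$-exposed throughout the window.

If $t\le r+1$, the two means are therefore equal. Otherwise, the laws of $S_{i,t-r}$ under $W$ and under the constant assignment $a$ pass through the same $r$ kernels. By Assumption 3, the resulting laws of $S_{it}$ are within $\rho^r$ in total variation. The claim follows since $\mu_{it}\in[0,1]$. ∎

## Appendix B: Variance Analysis

The next lemma says that the weights fluctuate no more, up to a constant, than under independent sampling at rate $q$. It uses only the conclusion of Lemma 2. It therefore applies to any hypergraph whose edges have size at least two and whose singleton loads are at most one.

**Lemma 4 (Covariance of the Weights).** We have $\pi_v\ge3p/4$ for all $v$. For all $x\in\mathbb R^V$,
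$${\rm Var}\Big(\sum_vx_vw_v\Big)\le\frac{14}q\sum_vx_v^2 .$$

*Proof.* Given $v\in R$, the probability of rejection is at most $\sum_{F\ni v}p^{|F|-1}\le\lambda_{\mathcal F}(\{v\})/4\le1/4$. This proves the first claim.

Write $f(R)=\sum_vx_vw_v$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in one variable at a time. For the Bernoulli variables $\mathbb 1(v\in R)$, it gives
$${\rm Var}f\le\sum_vp(1-p)\,\mathbb E\big(f(R\cup v)-f(R\setminus v)\big)^2\le\sum_v\mathbb E\Big[\mathbb 1(v\in R)\big(f(R)-f(R\setminus v)\big)^2\Big].\tag{3}$$
For $v\in R$, let $\mathcal K_v=\{F\in\mathcal F:v\in F\subseteq R\}$. We split (3) according to whether $\mathcal K_v$ is empty.

**Part I: $v$ is accepted.** Here $\mathcal K_v=\emptyset$, and removing $v$ changes the status of no other request. The difference in (3) is $x_v/\pi_v$, and this case has probability $\pi_v$. Its total contribution is
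$$\sum_v\frac{x_v^2}{\pi_v}\le\frac4{3p}\sum_vx_v^2.$$

**Part II: $v$ is rejected.** Removing $v$ can change the status only of requests in $F\setminus v$ for some $F\in\mathcal K_v$. Applying Cauchy–Schwarz twice,
$$\big(f(R)-f(R\setminus v)\big)^2\le|\mathcal K_v|\sum_{F\in\mathcal K_v}(|F|-1)\sum_{u\in F\setminus v}\frac{x_u^2}{\pi_u^2}.$$
Fix $F\in\mathcal F$ containing $v$. Group the members $F'\ni v$ of $\mathcal F$ by the intersection $A=F\cap F'$. By Lemma 2,
$$\mathbb E\big[|\mathcal K_v|\ \big|\ F\subseteq R\big]=\sum_{F'\ni v}p^{|F'\setminus F|}\le\sum_{A:\,v\in A\subseteq F}\lambda_{\mathcal F}(A)\le2^{|F|-1}.$$
The event $F\subseteq R$ has probability $p^{|F|}$, and each $u\in F$ is paired with $|F|-1$ choices of $v$. The total contribution of this case is therefore at most
$$\sum_u\frac{p\,x_u^2}{\pi_u^2}\sum_{F\ni u}(|F|-1)^2\,2^{-(|F|-1)}\,q^{|F|-1}\ \le\ \frac98\cdot\frac{16}{9p}\sum_ux_u^2 .$$
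Here we used $2p=q/2$, the bound $n^22^{-n}\le9/8$ for integers $n\ge1$, and $\lambda_{\mathcal F}(\{u\})\le1$.

The two parts sum to at most $\frac{10}{3p}\sum_vx_v^2\le\frac{14}q\sum_vx_v^2$. ∎

**Proof of Proposition 1.** Lemma 3 gives the switching bounds. For $v=(i,t,a)$, write $\chi_v=2a-1$, $Y_v=Y_{it}$ and $\bar Y_v=\mathbb E[Y_{it}\mid W]$. Then $NT(\widehat\Delta-\Delta)=Z_1+Z_2+Z_3$, where
$$Z_1=\sum_v\chi_v(w_v-1)y_v,\qquad Z_2=\sum_v\chi_vw_v(\bar Y_v-y_v),\qquad Z_3=\sum_v\chi_vw_v(Y_v-\bar Y_v).$$
Since $\mathbb Ew_v=1$ and $|V|=2NT$, Lemma 4 gives $\mathbb EZ_1^2\le28NT/q$. By Lemmas 3 and 4,
$$\mathbb EZ_2^2\le\frac{\mathbb E(\sum_vw_v)^2}{(eNT)^2}\le\frac{4N^2T^2+28NT/q}{(eNT)^2}\le\frac{5NT}q.$$

We turn to $Z_3$. Given $W$, outcomes of distinct individuals are uncorrelated. For $t<t'$, Assumption 3 shows that $\mathbb E[\mu_{it'}\mid S_{it},W]$ varies by at most $\rho^{t'-t}$ as $S_{it}$ varies. Hence
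$$|{\rm Cov}(Y_{it},Y_{it'}\mid W)|\le\rho^{|t-t'|}+\sigma^2\mathbb 1(t=t').$$
The weights satisfy $\mathbb Ew_v^2=1/\pi_v\le16/(3q)$, and $\mathbb E[w_uw_v]\le p^2/(\pi_u\pi_v)\le16/9$ for $u\ne v$. Also $w_{it0}w_{it1}=0$, since these two requests clash. Finally, $r\ge t_{\rm mix}$ and (2) give
$$\sum_{t'}\rho^{|t-t'|}\le\min\{T,1+2t_{\rm mix}\}\le\frac1{2q}.$$
Conditioning on $R$ and combining these bounds,
$$\mathbb EZ_3^2\le2NT\cdot\frac{16(1+\sigma^2)}{3q}+4NT\cdot\frac{16}9\cdot\frac1{2q}\le\frac{15(1+\sigma^2)NT}q.$$
The terms $Z_1,Z_2$ are functions of $R$, and $\mathbb E[Z_3\mid R]=0$. Therefore
$$(NT)^2\,{\rm MSE}(\widehat\Delta)\le2\mathbb EZ_1^2+2\mathbb EZ_2^2+\mathbb EZ_3^2\le\frac{81(1+\sigma^2)NT}q.\qquad∎$$

## Appendix C: Lower Bound Analysis

**Proof of Proposition 2.** Let $n$ be the number of linked sets, so $nm\ge N/2$. By repeating subsets in Definition 5, each of them is also $(2,b,g)$-linked. We bound the worst-case MSE from below by a Bayes risk.

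**Part I: The prior.** Starting from round $1$, take $M$ consecutive *epochs* of length $\ell$, with $T/2\le M\ell\le T$. Independently for each linked set $C$, epoch $J$ and arm $a$, draw $\vartheta$ uniformly from $[0,1]$. Then draw independent ${\rm Ber}(\vartheta)$ bits $\xi_{iJa}$ for $i\in C$.

All outcomes outside the linked sets and the epochs are zero. The instances built below have two properties.

1. For a fixed $\ell'\ge\ell/e$, we have $\Delta=\frac{\ell'}{NT}\sum_{C,J,a}(2a-1)\sum_{i\in C}\xi_{iJa}$.
2. There are sets $A_{CJa}\subseteq C$, determined by $W$, such that the data depend on the bits only through those $\xi_{iJa}$ with $i\in A_{CJa}$.

We reveal these bits to the estimator. Suppose $\nu$ of the $m$ bits of a triple $(C,J,a)$ are revealed. The sum of the others is beta-binomial, with conditional variance
$$(m-\nu)\,\frac{m+2}{\nu+2}\;\mathbb E[\vartheta(1-\vartheta)\mid\text{revealed bits}].$$
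The last factor has mean $1/6$. So if $\nu\le b-1\le m/2$, the expected conditional variance is at least $m^2/(24b)$.

Call $(C,J)$ *rich* if both $|A_{CJ0}|\ge b$ and $|A_{CJ1}|\ge b$. Given the seed, the triples are independent, so their posterior variances add. If at most half of the $nM$ pairs are rich in expectation, the Bayes risk is at least
$$\frac{\ell^2}{e^2N^2T^2}\cdot\frac{nM}2\cdot\frac{m^2}{24b}\ \ge\ \frac{\Lambda}{384e^2M}.\tag{4}$$

**Part II: Proof of (a).** Take $\ell=\min\{T,\tau\}$ and $M=\lfloor T/\ell\rfloor$. The state space is $\{*,0,1,\bot\}$, and the state is reset to $*$ for the first round of each epoch.

Call $i$ *$a$-active* in a round if it is $a$-exposed and its state is $*$ or $a$. In epoch $J$, an $a$-active individual has outcome $\xi_{iJa}$. It moves to state $a$ with probability $\rho$, and to $\bot$ otherwise. Any other individual has outcome $0$ and moves to $\bot$. Resets override these moves.

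All rows of each kernel put mass at least $1-\rho$ on one common state, so Assumption 3 holds. Property 1 holds with $\ell'=\sum_{j=0}^{\ell-1}\rho^j\ge\ell/e$, because $\ell-1<t_{\rm mix}$. Property 2 holds when $A_{CJa}$ is the set of $i\in C$ that are $a$-exposed in the first round of $J$.

No pair is rich. Otherwise, linkedness would give an individual in the neighborhoods of both a $0$-exposed and a $1$-exposed individual in the same round. Since $1/M\ge\ell/T$, (4) proves (a).

**Part III: Proof of (b), (c) and (d).** In each case we choose $M$ and prove a bound $\gtrsim\Lambda/M$. If $M>T$, this already follows from (a). So assume $M\le T$, and let $\ell=\lfloor T/M\rfloor$.

Use a single state. In epoch $J$, let $Y_{it}=\xi_{iJa}$ if $i$ is $a$-exposed, and $Y_{it}=0$ if $i$ is exposed to neither arm. Properties 1 and 2 hold with $\ell'=\ell$, where $A_{CJa}$ is the set of $i\in C$ that are $a$-exposed in some round of $J$. As $G$ is undirected,
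$$\mathcal N(j)\cap A_{CJa}\ne\emptyset\quad\Longrightarrow\quad j\text{ receives arm }a\text{ in some round of }J.\tag{5}$$

For (b), take $M=2(k-1)$. Suppose some $C$ has $k$ rich epochs $J_1<\dots<J_k$. Apply linkedness to the sets $A_{C,J_l,\,l\bmod2}$. By (5), some individual alternates arms across these epochs and so switches at least $k-1$ times, a contradiction. Each $C$ thus has at most $k-1=M/2$ rich epochs.

For (c), take $M=\lfloor4\beta m/g\rfloor+1$. By (5), a rich pair $(C,J)$ forces at least $g$ individuals of $C$ to switch within $J$. Different pairs account for different switches. The expected number of rich pairs is therefore at most $\beta N/g\le2\beta nm/g\le nM/2$.

For (d), take $M=2K$. A rich pair forces a switch within its epoch, and fewer than $K$ epochs contain a switch.

In all three cases, (4) applies. ∎

## Appendix D: Construction of Linked Graphs

**Proof of Lemma 1.** We construct one component with $m\le N$ vertices. The graph $G$ consists of $\lfloor N/m\rfloor$ copies, which cover at least half of $U$, together with isolated vertices.

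If $x<8$, use a clique, with $m=g=D$.

If $x\ge8$, Bertrand's postulate gives a prime $z$ with $x/4\le z\le x/2$. Put
$$d_0=1+z+\dots+z^{k-1}<2z^{k-1}\le x^{k-1}\le D,\qquad g=\Big\lfloor\frac{D-1}{d_0}\Big\rfloor\ge1 .$$
Then $D-1\ge gd_0\ge\max\{d_0,D-d_0\}\ge D/2$.

The space $\mathbb F_z^{k+1}$ has $zd_0+1$ one-dimensional subspaces, which we call points. Under the standard bilinear form, each point is orthogonal to exactly $d_0$ points. Take $g$ copies of each point as vertices, and join two distinct vertices when their points are orthogonal. Every neighborhood has size $gd_0$ or $gd_0+1\le D$.

The component has $m=g(zd_0+1)$ vertices, so
$$xD/8\le m\le(z+1)gd_0\le\kappa gd_0\le N .$$
Every ball of positive radius has between $gd_0$ and $m$ vertices. Hence growth is $\kappa$-restricted.

Any $k$ homogeneous linear equations in $k+1$ variables have a nonzero solution. So for any $k$ vertices, some point is orthogonal to all of them, and its $g$ copies lie in all $k$ neighborhoods. The component is therefore $(k,1,g)$-linked. For $k=2$, we have $m/g=z^2+z+1\le x^2$. ∎

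**Proof of Theorem 2.** By a Chernoff bound, a given degree exceeds $6d$ with probability at most $2^{-6d}\le N^{-4}$. The upper bound thus follows from Theorem 1 with $\kappa=D=\lceil7d\rceil$.

For the lower bound, take $N$ large, and put $\tilde d=d/\log d$ and $\gamma_k=384\,\tilde d^{-1/(k-1)}$. We claim that the following holds with probability tending to one. For all integers $k\ge2$ and $b$ with $\gamma:=bd/N\in[\gamma_k,1]$,
$$U\text{ is }\big(k,\ b,\ \tfrac N4(\gamma/2)^k\big)\text{-linked}.\tag{6}$$

Fix such $k$ and $b$, and sets $A_1,\dots,A_k$ of size exactly $b$. The condition $\gamma_k\le1$ forces $k\le d/2$, so at least $N/2$ vertices lie outside all the sets. Such a vertex has a neighbor in $A_l$ with probability at least $1-e^{-\gamma}\ge\gamma/2$. By Harris's inequality, increasing events in independent edges are positively correlated. So the vertex has a neighbor in every $A_l$ with probability at least $(\gamma/2)^k$.

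These events are independent across the outside vertices. By a Chernoff bound, fewer than $\frac N4(\gamma/2)^k$ of them occur with probability at most
$$\exp\Big(-\frac N{16}\Big(\frac\gamma2\Big)^k\Big)=\exp\Big(-\frac{bd}{32}\Big(\frac\gamma2\Big)^{k-1}\Big)\le d^{-3kb},$$
where we used $(\gamma/2)^{k-1}\ge192^{k-1}/\tilde d\ge96k/\tilde d$. There are at most $(ed/\gamma)^{kb}\le d^{2kb}$ choices of the sets. Since $\sum_{k\ge2,\,b\ge1}d^{-kb}\to0$, the claim follows.

Now assume (6). Given $\eta\in[\gamma_k,1/2]$, let $b=\lceil\eta N/d\rceil$. Since $\eta\ge\gamma_2$ and $d^2\le N$, we have $\eta N/d\ge1$, and hence $\gamma\in[\eta,2\eta]$. Proposition 2 applies with $m=N$ and $\Lambda\ge d/(2\eta N)$. When $k=2$, we also have $m/g\le16/\eta^2$.

*Third term.* Apply (a) with $k=2$ and $\eta=\gamma_2$.

*Second term.* Apply (c) with $k=2$, taking for $\eta$ the point of $[\gamma_2,1/2]$ closest to $\sqrt\beta$. The resulting bound is
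$$\gtrsim\frac{d}{N(\eta+16\beta/\eta)}\gtrsim\frac d{N(\tilde d^{-1}+\sqrt\beta+\beta)}.$$

*First term.* If $\gamma_{s+2}\le1/2$, apply (b) with $k=s+2$ and $\eta=\gamma_{s+2}$. Otherwise $\tilde d^{1/(s+1)}<768$, and a bound of order $d/((s+1)N)$ suffices. The cap implies an average budget of $s$, so this follows from (c) with $k=2$, $\eta=1/2$, and $s$ in place of $\beta$. ∎
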